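# An Optimal Algorithm for Decentralized Minimax Optimization with Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the communication and gradient complexity of smooth decentralized minimax optimization in terms of the primal, dual and coupling condition numbers. Let
$$Q=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy},\qquad K=Q+(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}.$$
For strongly-convex-strongly-concave local functions on a network of diameter $D$, our method, Decentralized Augmented-Lagrangian With Nested sliding (DAWN), uses $O(DQ\log(1/\epsilon))$ communication rounds and $O(K\log(1/\epsilon))$ gradients per agent. For nonconvex-strongly-concave functions with weak convexity modulus $\mu_x$ and initial gap $\Delta$, the factor $\log(1/\epsilon)$ becomes $\mu_x\Delta\epsilon^{-2}$ plus a logarithmic start-up term. We prove matching lower bounds for zero-respecting algorithms. Nonlinear coupling therefore raises the cost of computation but not the cost of communication. This relies on the curvature of the individual functions: when only their average has the required curvature, the optimal communication factor is $DK$.

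## 1 Introduction

We consider $m$ agents on a connected network that jointly solve
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y)\triangleq\frac1m\sum_{i=1}^m f_i(x,y),\tag{1}$$
where $\mathcal X,\mathcal Y$ are nonempty closed convex sets and only agent $i$ can evaluate $\nabla f_i$. Each $f_i$ is $\mu_y$-strongly concave in $y$. In $x$ it is either $\mu_x$-strongly convex (the SC case) or $\mu_x$-weakly convex (the NC case). With separate smoothness constants $L_x,L_y,L_{xy}$ for the two variables and their interaction, the condition numbers are
$$\kappa_x=L_x/\mu_x,\qquad\kappa_y=L_y/\mu_y,\qquad\kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y}.$$

Work on the decentralized NC case has mostly used one smoothness constant $L$ and $\kappa=L/\mu_y$. The method DREAM of Chen, Ye and Luo (2024) needs $O(\kappa^2L\epsilon^{-2}\log m/\sqrt\delta)$ communication rounds, where $\delta$ is the spectral gap. Its authors ask whether multi-loop methods can improve the dependence on $\kappa$. Xu (2023) and Zhang et al. (2023) give further methods for this problem. On one machine, the deterministic rate is $\sqrt\kappa\,\epsilon^{-2}$ up to logarithms (Lin et al., 2020b; Li et al., 2021; Zhang et al., 2021). For the decentralized SC case, Rogozin et al. (2021) and Kovalev et al. (2022a) treat a single condition number, and Metelev et al. (2022) treat bilinear coupling.

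With separate constants, the single-machine SC case is now understood. Zhang et al. (2022) proved the lower bound $\Omega(Q\log(1/\epsilon))$, which is attained for bilinear coupling (Kovalev et al., 2022b; Thekumparampil et al., 2022). For general coupling, the method of Wang and Li (2020) gives $\tilde O(K\log(1/\epsilon))$ after their rescaling. The recent preprint arXiv:2612.50851 shows that this is tight up to logarithms. The two rates can be far apart: if $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, then $Q\asymp\kappa^{1/2}$ and $K\asymp\kappa^{3/4}$.

In smooth strongly convex minimization, the optimal number of communication rounds is the gradient complexity times a network factor (Scaman et al., 2017; Kovalev et al., 2020). Up to logarithms, this remains true when the local functions are not convex (Ye et al., 2023). We show that both statements fail for problem (1).

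- DAWN needs only $O(Q)$ network averages to halve the error, even for nonlinear coupling. The same run uses $O(K)$ gradients per agent. Neither bound hides a logarithm, and constraints are allowed.
- The two bounds are optimal in both the SC and the NC case. To our knowledge, the NC gradient lower bound is new even for one machine.
- If only $f$ satisfies the curvature conditions, the optimal communication factor rises from $DQ$ to $DK$, however much local computation is allowed.

Table 1 summarizes the results. The gradient lower bound in the SC case is essentially that of arXiv:2612.50851, and we do not claim it as new. We give our own construction because we must split the instance among agents and embed it in a nonconvex chain.

**Table 1.** Entries are multiplied by $\log(1/\epsilon)$ in the SC case and by $\mu_x\Delta\epsilon^{-2}$ in the NC case, omitting start-up terms.

| Curvature holds for | Result | Case | #Gradient | #Communication |
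|---|---|---|---|---|
| $f$ | Wang and Li (2020), averaging each gradient | SC | $\tilde O(K)$ | $\tilde O(DK)$ |
| each $f_i$ | DAWN (Theorems 3.1, 3.2) | SC, NC | $O(K)$ | $O(DQ)$ |
| each $f_i$ | Lower bound (Theorem 4.1) | SC, NC | $\Omega(K)$ | $\Omega(DQ)$ |
| $f$ | Corollary 3.1 and Theorem 4.1 | SC, NC | $\Theta(K)$ | $\Theta(DK)$ |

**Notations.** We write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. The symbols $\Pi$ and $\mathcal N$ denote projections and normal cones, and $a_+=\max\{a,0\}$. The saddle operator is $F=(\nabla_xf,-\nabla_yf)$. Bold letters stack one vector per agent, with inner product $\langle\mathbf a,\mathbf b\rangle=\frac1m\sum_i\langle\mathbf a(i),\mathbf b(i)\rangle$. We set $\mathbf f(\mathbf x,\mathbf y)=\frac1m\sum_if_i(\mathbf x(i),\mathbf y(i))$. In this inner product, its saddle operator $\mathbf F$ is the stack of the local saddle operators. The consensus set is $\mathcal C=\{\mathbf 1z:z\in\mathcal Z\}$. All hidden constants are universal.

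## 2 Assumptions and Preliminaries

**Assumption 2.1.** Each $f_i$ is differentiable on the whole space, with
$$\|\nabla_xf_i(z)-\nabla_xf_i(z')\|\le L_x\|x-x'\|+L_{xy}\|y-y'\|,$$
$$\|\nabla_yf_i(z)-\nabla_yf_i(z')\|\le L_{xy}\|x-x'\|+L_y\|y-y'\|.$$

**Assumption 2.2 (local curvature).** On the whole space, each $f_i$ is $\mu_y$-strongly concave in $y$, and one of the following holds.

- (SC) Each $f_i$ is $\mu_x$-strongly convex in $x$.
- (NC) Each $f_i+\frac{\mu_x}2\|x\|^2$ is convex in $x$, where $0<\mu_x\le L_x$. Moreover $\mathcal X=\mathbb R^{d_x}$, and $P(x)\triangleq\max_{y\in\mathcal Y}f(x,y)$ satisfies $P(x_0)-\inf P\le\Delta$.

**Assumption 2.3 (global curvature).** The conditions of Assumption 2.2 hold for $f$, but not necessarily for each $f_i$.

All agents know the constants, the set $\mathcal Z$ and the initial point $z_0$.

**Definition 2.1.** In the SC case, an $\epsilon$-solution is a point $\hat z$ with $\|\hat z-z^*\|_\mu\le\epsilon\|z_0-z^*\|_\mu$, where $z^*$ is the saddle point. In the NC case, it is a point $\hat x$ with $\|\nabla P(\hat x)\|\le\epsilon$.

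We use the following standard consequences of Danskin's theorem (Lin et al., 2020a; Wang and Li, 2020).

**Proposition 2.1.** The maximizer $y^*(x)$ is $L_{xy}/\mu_y$-Lipschitz. The gradient $\nabla P(x)=\nabla_xf(x,y^*(x))$ is Lipschitz with constant $L_x+L_{xy}^2/\mu_y=\mu_x(\kappa_x+\kappa_{xy}^2)$.

In a *computation round*, each agent evaluates one local gradient. In a *communication round*, neighbors exchange vectors. As in the spanning-tree scheme of Scaman et al. (2017), an exact average costs at most $2D$ communication rounds. One average suffices to evaluate $\Pi_{\mathcal C}(\mathbf z)=\mathbf 1\,\Pi_{\mathcal Z}(\frac1m\sum_i\mathbf z(i))$.

If the network supports a symmetric, doubly stochastic, positive semidefinite mixing matrix with spectral gap $\delta$, then $D=O(\log m/\sqrt\delta)$. Indeed, a Chebyshev polynomial of that degree in the matrix has only positive entries. Our upper bounds therefore also hold with $\log m/\sqrt\delta$ in place of $D$.

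## 3 The Proposed Algorithm

### 3.1 Method Overview

Call a problem *$(L,M)$-balanced* if Assumptions 2.1 and 2.2 (SC) hold with $\mu_x=\mu_y=1$, $L_x=L_y=L$ and $L_{xy}=M$. Put $S=L+M^2$. The main task is to reduce the error of such a problem by a constant factor with $O(\sqrt S)$ averages and $O(\sqrt S+\sqrt{LM})$ gradients.

Algorithm 1 enforces consensus through an augmented Lagrangian (Rockafellar, 1976). It removes the coupling by a predictor and a corrector, as in mirror-prox (Nemirovski, 2004). This leaves convex minimization problems, on which it takes the following kind of step.

**Definition 3.1.** A *$(\lambda,c)$-step* for a convex function $g$ from $x_0$ is a pair $(\tilde x,x^+)$ such that
$$g(\tilde x)-g(x)+c\lambda\|\tilde x-x_0\|^2\le\frac\lambda2\left(\|x-x_0\|^2-\|x-x^+\|^2\right)\quad\text{for all }x.$$

We write $\mathrm{Step}(g,x_0,\lambda)$ for the $(\lambda,1/8)$-step of Lemma 3.2. It is a form of accelerated gradient sliding (Lan and Ouyang, 2022), in which the penalty is the only term that requires communication.

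> **Algorithm 1:** $\mathrm{Contract}(z_0)$ for an $(L,M)$-balanced problem
>
> 1. Set $\mathbf w_0=\mathbf 1z_0$ and $J=\lceil\log_4(256S)\rceil$.
> 2. For $j=1,\dots,J$:
>    - Set $\sigma_j=4^{-j}S$, $N=1+\lfloor30M/\sigma_j\rfloor$, $\lambda=2\sigma_jN$ and $\beta=16S/N$.
>    - Set $\mathbf z_0=\mathbf 1z_0$ and $\mathbf u_0=-\mathbf F(\mathbf w_{j-1})$.
>    - For $k=0,\dots,N-1$:
>      - Write $\frac\beta2\operatorname{dist}^2(\mathbf z+\mathbf u_k/\beta,\mathcal C)=p^x(\mathbf x)+p^y(\mathbf y)$, and set $\psi=\mathbf f+p^x-p^y$.
>      - $(\hat{\mathbf x}_k,\cdot)=\mathrm{Step}(\psi(\cdot,\mathbf y_k),\mathbf x_k,\lambda/5)$ and $(\hat{\mathbf y}_k,\cdot)=\mathrm{Step}(-\psi(\mathbf x_k,\cdot),\mathbf y_k,\lambda/5)$.
>      - $(\tilde{\mathbf x}_k,\mathbf x_{k+1})=\mathrm{Step}(\psi(\cdot,\hat{\mathbf y}_k),\mathbf x_k,\lambda)$ and $(\tilde{\mathbf y}_k,\mathbf y_{k+1})=\mathrm{Step}(-\psi(\hat{\mathbf x}_k,\cdot),\mathbf y_k,\lambda)$.
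>      - $\mathbf u_{k+1}=\mathbf u_k+\beta\big(\hat{\mathbf z}_k-\Pi_{\mathcal C}(\hat{\mathbf z}_k+\mathbf u_k/\beta)\big)$.
>    - Set $\mathbf w_j=\frac1N\sum_k\hat{\mathbf z}_k$.
> 3. Return the common row of $\Pi_{\mathcal C}(\mathbf w_J)$.

The choice $\beta\asymp S/N$ is what saves communication. The penalty is too weak to enforce consensus in one iteration, so it is cheap to handle. Over $N$ iterations, the multiplier makes up the difference.

Two known devices extend this to general constants without logarithmic losses. Recursive regularization (Allen-Zhu, 2018; Lan et al., 2023) turns a contraction into a small residual. The partial conjugate of Kovalev and Gasnikov (2022), combined with the accelerated proximal scheme of Monteiro and Svaiter (2013), handles $\kappa_x\ne\kappa_y$.

> **Algorithm 2:** one call of DAWN from $z_0$ in the SC case
>
> 1. Exchange the players if needed, so that $r=\sqrt{\kappa_y/\kappa_x}\ge1$. Rescale the variables so that $\mu_x=1$ and $\mu_y=r^{-2}$. Set $A_0=0$ and $\zeta_0=\nu_0=z_0$.
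> 2. For $k=1,\dots,n$, where $n=\lceil4r\rceil$:
>    - Let $a_k>0$ solve $a_k^2=A_{k-1}+a_k$. Set $A_k=a_k^2$ and $c=(A_{k-1}\zeta_{k-1}+a_k\nu_{k-1})/A_k$.
>    - Consider the local functions $f_i-\frac14\|x-c_x\|^2-\frac12\|y-c_y\|^2$, with saddle point $z_c^*$. Use Lemma 3.5 to find $(x,y)$ and a residual $e$ of this problem at $(x,y)$ with $\|e\|\le\|c-z_c^*\|/8$.
>    - Set $v_x=e_x+\frac12(x-c_x)$ and $v_y=e_y-(y-c_y)$.
>    - Set $\zeta_k=(x-v_x,y)$ and $\nu_k=\nu_{k-1}-a_k(-v_x,v_y)$.
> 3. Return $\Pi_{\mathcal Z}(\zeta_n)$ in the original coordinates.

Here a *residual* of a problem at $z\in\mathcal Z$ is an element of $F(z)+\mathcal N_{\mathcal Z}(z)$, where $F$ is that problem's saddle operator.

### 3.2 The Lyapunov Function

For a balanced problem, let $\mathbf z^*=\mathbf 1z^*$ and $\mathbf u^*=-\mathbf F(\mathbf z^*)$. Optimality of $z^*$ gives $\mathbf u^*\in\mathcal N_{\mathcal C}(\mathbf z^*)$. We track the convex function
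$$\Phi(\mathbf z)=\mathbf f(\mathbf x,\mathbf y^*)-\mathbf f(\mathbf x^*,\mathbf y)+\langle\mathbf u^*,\mathbf z-\mathbf z^*\rangle .$$
It controls both the distance to the solution and the error of the multiplier $-\mathbf F(\mathbf z)$.

**Lemma 3.1.** For every $\mathbf z$,
$$\tfrac12\|\mathbf z-\mathbf z^*\|^2\le\Phi(\mathbf z)\le\tfrac L2\|\mathbf z-\mathbf z^*\|^2,\qquad\|\mathbf F(\mathbf z)+\mathbf u^*\|^2\le4S\,\Phi(\mathbf z).$$

**Remark 3.1.** The last inequality is a form of cocoercivity, and it needs every $f_i$ to be convex-concave. Douglas–Rachford splitting exploits the same property (Giselsson, 2017), but it requires local resolvents. For $M\le\sqrt L$, the usual estimate for computing them is $\tilde O(L^{3/4})$ gradients in total. Algorithm 1 uses $O(\sqrt L+\sqrt{LM})$.

### 3.3 Convergence Analysis

We begin with the cost of a step.

**Lemma 3.2.** Let $\phi$ be convex and $L$-smooth, and let $p$ be convex and $\beta$-smooth. A $(\lambda,1/8)$-step for $\phi+p$ can be computed with $O(1+\sqrt{\beta/\lambda})$ gradients of $p$ and $O(1+\sqrt{\beta/\lambda}+\sqrt{L/\lambda})$ gradients of $\phi$. All other operations are linear combinations with fixed coefficients.

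The four steps of an inner iteration combine into one descent inequality.

**Lemma 3.3.** The inner iterates of Algorithm 1 satisfy
$$\Phi(\hat{\mathbf z}_k)\le\frac\lambda2\left(\|\mathbf z_k-\mathbf z^*\|^2-\|\mathbf z_{k+1}-\mathbf z^*\|^2\right)+\frac{\|\mathbf u_k-\mathbf u^*\|^2-\|\mathbf u_{k+1}-\mathbf u^*\|^2}{2\beta}.$$

**Lemma 3.4.** Algorithm 1 returns $z$ with $\|z-z^*\|\le\|z_0-z^*\|/8$. It uses $O(\sqrt S)$ averages and $O(\sqrt S+\sqrt{LM})$ computation rounds.

**Lemma 3.5.** For a balanced problem and any $z_0$, one can find $z\in\mathcal Z$ and a residual $v$ at $z$ with $\|v\|\le\|z_0-z^*\|/4$. The costs have the same order as in Lemma 3.4.

These lemmas give the main upper bounds.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2 (SC), one call of DAWN halves $\|z-z^*\|_\mu$ using $O(Q)$ averages and $O(K)$ computation rounds. For $\epsilon\le1/2$, repeated calls find an $\epsilon$-solution in
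$$O(DQ\log(1/\epsilon))\text{ communication rounds and }O(K\log(1/\epsilon))\text{ computation rounds.}$$

**Theorem 3.2.** Under Assumptions 2.1 and 2.2 (NC), let a bound $R\ge\|y_0-y^*(x_0)\|$ be given, and set
$$\Gamma=\mu_x\Delta\epsilon^{-2}+\log(Q+\mu_yR^2/\Delta).$$
A deterministic proximal loop around DAWN finds an $\epsilon$-solution in $O(DQ\Gamma)$ communication rounds and $O(K\Gamma)$ computation rounds.

The agents can also run the $m=1$ algorithm on $f$, averaging every gradient. This proves the following.

**Corollary 3.1.** Under Assumptions 2.1 and 2.3, both theorems hold with $DK$ in place of $DQ$.

In the setting of DREAM we have $\mu_x=L_x=L_y=L_{xy}=L$, so $Q\asymp K\asymp\sqrt\kappa$. The factor $\kappa^2$ in its communication bound then becomes $\sqrt\kappa$, at the price of exact local gradients. Up to logarithms, this special case also follows by averaging the gradients of a known centralized method. The new regime is $K\gg Q$.

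## 4 Lower Bounds

We use the decentralized form of zero-respecting algorithms (Carmon et al., 2020). Each agent has a set of known coordinates, initially empty. It queries only points supported on this set, and adds the support of each answer to the set. In a communication round, it also adds its neighbors' sets. The output is supported on the known coordinates. This class allows randomization and contains the usual linear-span methods, including DAWN on unconstrained problems started at zero.

**Theorem 4.1.** Let $\kappa_y\ge2$ and $\kappa_{xy}\ge1$, and in the SC case let $\kappa_x\ge2$. Let the network be a path whose number of nodes is a multiple of three. Put $\Lambda=\log(1/\epsilon)$ in the SC case and $\Lambda=\mu_x\Delta\epsilon^{-2}$ in the NC case, and suppose $\Lambda$ exceeds a universal constant.

For each statement below, there is an unconstrained instance with $z_0=0$, satisfying Assumption 2.1, on which every zero-respecting algorithm needs the stated cost to find an $\epsilon$-solution.

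- (a) $\Omega(K\Lambda)$ computation rounds, with Assumption 2.2 satisfied.
- (b) $\Omega(DQ\Lambda)$ communication rounds, with Assumption 2.2 satisfied.
- (c) $\Omega(DK\Lambda)$ communication rounds, with Assumption 2.3 satisfied.

Parts (b) and (c) place no limit on local computation. The NC instances satisfy $\mu_y\|y^*(0)\|^2\le\Delta$.

On a path, the lazy walk has $\delta\asymp D^{-2}$. The communication bounds therefore also hold with $1/\sqrt\delta$ in place of $D$.

The construction starts from a coupling that agrees with a bilinear form on slowly varying positive sequences, up to lower-order terms, but whose gradient reveals no new coordinate.

**Lemma 4.1.** For $(s,s',t,t')\in\mathbb R^4$, let $p=s-s'$, $q=t-t'$ and $w=p-q$. Define
$$h=st'-s't+(w-s')_+^2-(-w-t')_+^2-\tfrac32w|w|+\tfrac12(q^2-p^2).$$
Then $h$ is positively 2-homogeneous with Lipschitz gradient, and:

- (i) $h+3p^2-3q^2$ is convex in $(s,s')$ and concave in $(t,t')$;
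- (ii) $\partial_{s'}h=\partial_{t'}h=0$ whenever $s'=t'=0$.

We realize the terms $3p^2$ and $3q^2$ by long chains of quadratics. Under Assumption 2.3 these chains can be divided between distant agents. Dividing them destroys the convex-concavity of the local functions, which explains the difference between (b) and (c).

For $v=(v_x,v_y)$, write $\langle v,z\rangle_\pm=\langle v_x,x\rangle-\langle v_y,y\rangle$.

**Definition 4.1.** A *core of depth $T$*, with $T$ odd, consists of coordinates partitioned into levels $1,\dots,T$, a convex-concave function $g=g^0+g^1$, and vectors $\varphi,\omega$ of norm at most one. They must satisfy the following.

1. Each of $g,g^0,g^1$ is positively 2-homogeneous and satisfies Assumption 2.1 with $(L_x,L_{xy},L_y)=(\kappa_x,\kappa_{xy},\kappa_y)/12$.
2. If $z$ is supported on levels at most $k$, then $\nabla g^e(z)$ is supported on levels at most $k+1$. If $k\not\equiv e\pmod 2$, it is supported on levels at most $k$.
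3. The vector $\varphi$ is supported on level $1$, and $\omega$ on level $T$. With $\mathcal J=(I+F_g)^{-1}$, where $F_g$ is the saddle operator of $g$, we have $\langle\omega,\mathcal J\varphi\rangle_\pm\ge c_0$.

Here $c_0>0$ is a universal constant. The core is *local* if $g^0$ and $g^1$ are both convex-concave.

**Lemma 4.2.** There is a local core of depth $\Omega(Q)$, and there is a core of depth $\Omega(K)$.

Appendix J chains these cores and assigns alternate links to the two ends of the path, following the splitting idea of Scaman et al. (2017).

## 5 Conclusion and Future Work

With exact local gradients, decentralized minimax optimization has gradient complexity governed by $K$ and communication complexity governed by $Q$, and one algorithm attains both. Without local curvature, $K$ governs both.

Our lower bounds concern zero-respecting algorithms on paths, and DAWN uses exact averaging. It remains to find a pure gossip version without the $\log m$ factor, and to treat stochastic gradients with separate constants. The case in which each $f_i$ is concave in $y$ but only $f$ is convex in $x$ is also open.

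---

# Supplementary Material

## A Some Useful Lemmas

**Lemma A.1.** Let $\phi$ be convex, let $p$ be convex and $\beta$-smooth, and let $0<c\le1/2$. Put $A_t=t(t+1)/2$, and let $n\ge1$ be the least integer with $A_n\ge2\beta/(c\lambda)$. Set $\gamma_t=\lambda(A_n+A_t)/2$, $\alpha_t=2/(t+1)$ and $\bar x_0=v_0=x_0$. For $t=1,\dots,n$, define
$$\ell_t(v)=(1-\alpha_t)\bar x_{t-1}+\alpha_tv,\qquad g_t(v)=\frac{\phi(\ell_t(v))}{\alpha_t}+\langle\nabla p(\ell_t(v_{t-1})),v\rangle,$$
$$b_t=\frac{\gamma_{t-1}v_{t-1}+(\lambda t/2)x_0}{\gamma_t}.$$
Let $(\tilde v_t,v_t)$ be a $(\gamma_t/t,c)$-step for $g_t$ from $b_t$, and set $\bar x_t=\ell_t(\tilde v_t)$. Then $(\bar x_n,v_n)$ is a $(\lambda,c/2)$-step for $G=\phi+p$ from $x_0$.

*Proof.* Fix $x$. Smoothness and convexity of $p$ at $\ell_t(v_{t-1})$ give
$$G(\bar x_t)\le G(\ell_t(x))+\alpha_t\big(g_t(\tilde v_t)-g_t(x)\big)+\tfrac{\beta\alpha_t^2}2\|\tilde v_t-v_{t-1}\|^2.$$
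Let $E_t=A_t(G(\bar x_t)-G(x))$. Multiply by $A_t$ and use convexity of $G$, together with $A_t\alpha_t=t$ and $A_t\alpha_t^2\le2$. The step inequality then yields
$$E_t-E_{t-1}\le\tfrac{\gamma_t}2\left(\|x-b_t\|^2-\|x-v_t\|^2\right)-c\gamma_t\|\tilde v_t-b_t\|^2+\beta\|\tilde v_t-v_{t-1}\|^2.$$
Since $\gamma_t=\gamma_{t-1}+\lambda t/2$, there is $k_t\ge0$ such that, for all $v$,
$$\gamma_t\|v-b_t\|^2=\gamma_{t-1}\|v-v_{t-1}\|^2+\tfrac{\lambda t}2\|v-x_0\|^2-k_t.$$
Substitute this at $v=x$ and at $v=\tilde v_t$. Using $c\le1/2$ and $c\gamma_{t-1}\ge\beta$, we obtain
$$E_t-E_{t-1}+\tfrac{c\lambda t}2\|\tilde v_t-x_0\|^2\le\tfrac{\gamma_{t-1}}2\|x-v_{t-1}\|^2-\tfrac{\gamma_t}2\|x-v_t\|^2+\tfrac{\lambda t}4\|x-x_0\|^2.$$
Sum over $t$, divide by $A_n$, and apply Jensen's inequality to $\bar x_n=\sum_tt\tilde v_t/A_n$. ∎

**Lemma A.2.** Let $p(\mathbf z)=\frac\beta2\operatorname{dist}^2(\mathbf z+\mathbf u/\beta,\mathcal C)$ and $\mathbf u^+=\nabla p(\hat{\mathbf z})$. If $\mathbf z^*\in\mathcal C$ and $\mathbf u^*\in\mathcal N_{\mathcal C}(\mathbf z^*)$, then
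$$p(\hat{\mathbf z})-p(\mathbf z^*)\ge\langle\mathbf u^*,\hat{\mathbf z}-\mathbf z^*\rangle+\frac{\|\mathbf u^+-\mathbf u^*\|^2-\|\mathbf u-\mathbf u^*\|^2}{2\beta}.$$

*Proof.* Let $\mathbf c=\Pi_{\mathcal C}(\hat{\mathbf z}+\mathbf u/\beta)$, so that $\hat{\mathbf z}-\mathbf c=(\mathbf u^+-\mathbf u)/\beta$. Since $\langle\mathbf u^*,\mathbf c-\mathbf z^*\rangle\le0$, the right side is at most $(\|\mathbf u^+\|^2-\|\mathbf u\|^2)/(2\beta)$. Finally, $p(\hat{\mathbf z})=\|\mathbf u^+\|^2/(2\beta)$ and $p(\mathbf z^*)\le\|\mathbf u\|^2/(2\beta)$. ∎

## B The Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* We have $\Phi=B_x+B_y$, where $B_x$ and $B_y$ are the Bregman divergences of $\mathbf f(\cdot,\mathbf y^*)$ and $-\mathbf f(\mathbf x^*,\cdot)$ from the solution. Both functions are $1$-strongly convex and $L$-smooth, which proves the first claim. Convexity and smoothness also give
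$$\|\nabla_{\mathbf x}\mathbf f(\mathbf x,\mathbf y^*)-\nabla_{\mathbf x}\mathbf f(\mathbf z^*)\|^2\le2LB_x.$$
Hence
$$\|\nabla_{\mathbf x}\mathbf f(\mathbf z)-\nabla_{\mathbf x}\mathbf f(\mathbf z^*)\|^2\le4LB_x+2M^2\|\mathbf y-\mathbf y^*\|^2.$$
Add the corresponding inequality for $\mathbf y$, and use $\|\mathbf z-\mathbf z^*\|^2\le2\Phi(\mathbf z)$. ∎

*Proof of Lemma 3.2.* For an affine function $g$, the choice $\tilde x=x^+=x_0-\nabla g/\lambda$ is a $(\lambda,1/2)$-step. Lemma A.1 with $\phi=0$ therefore gives a $(\lambda,1/4)$-step for any convex $\ell$-smooth function, using $O(1+\sqrt{\ell/\lambda})$ gradients.

Apply Lemma A.1 again with $c=1/4$, using these steps for the functions $g_t$. It takes $n=O(1+\sqrt{\beta/\lambda})$ gradients of $p$. The function $g_t$ is $\alpha_tL$-smooth, and
$$\frac{\alpha_tL}{\gamma_t/t}\le\frac{8L}{\lambda n^2}.$$
Each of the $n$ inner steps thus costs $O(1+\sqrt{L/\lambda}/n)$ gradients of $\phi$. ∎

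## C The Proof of Lemma 3.3

We drop the index $k$ from $\hat{\mathbf z}_k$ and $\tilde{\mathbf z}_k$. The predictor inequality at the point $\tilde{\mathbf x}$ reads
$$\psi(\hat{\mathbf x},\mathbf y_k)-\psi(\tilde{\mathbf x},\mathbf y_k)\le\tfrac\lambda{10}\|\tilde{\mathbf x}-\mathbf x_k\|^2-\tfrac\lambda{40}\|\hat{\mathbf x}-\mathbf x_k\|^2.$$
The penalty is separable. Replacing $\mathbf y_k$ by $\hat{\mathbf y}$ therefore changes the left side by at most $M\|\hat{\mathbf y}-\mathbf y_k\|\|\hat{\mathbf x}-\tilde{\mathbf x}\|$. The corrector inequality at $\mathbf x^*$ reads
$$\psi(\tilde{\mathbf x},\hat{\mathbf y})-\psi(\mathbf x^*,\hat{\mathbf y})\le\tfrac\lambda2\left(\|\mathbf x_k-\mathbf x^*\|^2-\|\mathbf x_{k+1}-\mathbf x^*\|^2\right)-\tfrac\lambda8\|\tilde{\mathbf x}-\mathbf x_k\|^2.$$

Add these inequalities and their counterparts for $\mathbf y$. With $a=\|\hat{\mathbf z}-\mathbf z_k\|$ and $b=\|\tilde{\mathbf z}-\mathbf z_k\|$, the Cauchy–Schwarz inequality gives
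$$\psi(\hat{\mathbf x},\mathbf y^*)-\psi(\mathbf x^*,\hat{\mathbf y})\le\tfrac\lambda2\left(\|\mathbf z_k-\mathbf z^*\|^2-\|\mathbf z_{k+1}-\mathbf z^*\|^2\right)-\tfrac\lambda{40}(a^2+b^2)+Ma(a+b).$$
Since $\lambda\ge60M$, the last two terms have a nonpositive sum. With $p=p^x+p^y$, the left side equals
$$\mathbf f(\hat{\mathbf x},\mathbf y^*)-\mathbf f(\mathbf x^*,\hat{\mathbf y})+p(\hat{\mathbf z})-p(\mathbf z^*).$$
Because $\mathbf u_{k+1}=\nabla p(\hat{\mathbf z})$, Lemma A.2 completes the proof. ∎

## D The Proof of Lemma 3.4

Let $d=\|z_0-z^*\|$. Average Lemma 3.3 over $k$, and use convexity of $\Phi$ and Lemma 3.1:
$$\Phi(\mathbf w_j)\le\frac{\lambda d^2}{2N}+\frac{4S\,\Phi(\mathbf w_{j-1})}{2\beta N}=\sigma_jd^2+\frac{\Phi(\mathbf w_{j-1})}8.$$
With $\sigma_0=S$ we have $\Phi(\mathbf w_0)\le2\sigma_0d^2$. Induction gives $\Phi(\mathbf w_j)\le2\sigma_jd^2$. Thus $\|\mathbf w_J-\mathbf z^*\|^2\le4\sigma_Jd^2\le d^2/64$, and projecting onto $\mathcal C$ cannot increase this distance.

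The penalty is convex and $\beta$-smooth, and its gradient costs one average. In epoch $j$ we have $\beta/\lambda=8S/(\sigma_jN^2)$. By Lemma 3.2, the epoch uses
$$O\big(N+N\sqrt{\beta/\lambda}\big)=O\big(1+M/\sigma_j+\sqrt{S/\sigma_j}\big)$$
averages. The number of computation rounds has the same bound, plus
$$O\big(N\sqrt{L/\lambda}\big)=O\big(\sqrt{L/\sigma_j}+\sqrt{LM}/\sigma_j\big).$$
The $\sigma_j$ are geometric, $\sigma_J>1/1024$, and $J=O(\sqrt S)$. Summing over $j$ gives the stated costs. ∎

## E The Proof of Lemma 3.5

Let $\mathcal T_0=F+\mathcal N_{\mathcal Z}$ and $n=\lceil\log_4(L+M)\rceil$. Put $e_s=8^{-2-s}\|z_0-z^*\|$. Three calls of Algorithm 1 give $z_1$ with $\|z_1-z^*\|\le e_1$.

For $s=1,\dots,n$, define $\mathcal T_s=\mathcal T_{s-1}+4^s(\cdot-z_s)$, and let $z_s^*$ be its zero, with $z_0^*=z^*$. This operator comes from adding $\frac{4^s}2(\|x-x_s\|^2-\|y-y_s\|^2)$ to every local function. After division by $4^s$, the problem is $(4^{-s}L+2,\,4^{-s}M)$-balanced. Let $z_{s+1}$ be the output of Algorithm 1 on this problem from $z_s$. By Lemma 3.4, the costs sum to the stated order.

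Monotonicity of $\mathcal T_{s-1}$ gives $\langle z_s-z_s^*,z_s^*-z_{s-1}^*\rangle\ge0$. Hence both $\|z_s-z_s^*\|$ and $\|z_s^*-z_{s-1}^*\|$ are at most $\|z_s-z_{s-1}^*\|$. By induction, $\|z_s-z_{s-1}^*\|\le e_s$ for $s\le n+1$.

Write $\mathcal T_n=F_n+\mathcal N_{\mathcal Z}$. The map $F_n$ is Lipschitz with constant $\ell=3\cdot4^n$. Set
$$z=\Pi_{\mathcal Z}\big(z_{n+1}-F_n(z_{n+1})/\ell\big),\qquad v'=F_n(z)-F_n(z_{n+1})+\ell(z_{n+1}-z)\in\mathcal T_n(z).$$
The projected step is $2$-Lipschitz and fixes $z_n^*$. Therefore $\|z-z_n^*\|\le2e_{n+1}$ and $\|v'\|\le6\ell e_{n+1}\le18e_1$. For $s\le n$ we also have
$$\|z-z_s\|\le2e_{n+1}+\sum_{t\ge s}e_t\le2e_s.$$
The vector $v=v'-\sum_s4^s(z-z_s)$ lies in $\mathcal T_0(z)$, and $\|v\|\le34e_1\le\|z_0-z^*\|/4$. ∎

## F The Proof of Theorem 3.1

We work in the coordinates of Algorithm 2. There $L_x=L_y=\kappa_x$, $L_{xy}=\kappa_{xy}/r$, and $\|z\|\le r\|z\|_\mu$. Define
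$$\Psi(\zeta_x,\zeta_y)=\sup_{x\in\mathcal X}\left\{\tfrac12\|\zeta_x-x\|^2-f(x,\zeta_y)\right\}\quad\text{for }\zeta_y\in\mathcal Y,$$
and $\Psi=+\infty$ otherwise. As a supremum of such functions, $\Psi$ is $1$-strongly convex for $\|\cdot\|_\mu$.

Let $(v_x,v_y)$ be a residual of $f$ at $(x,y)$, and put $\zeta=(x-v_x,y)$. The expression in braces is concave in $x$, and its optimality condition shows that $x$ attains the supremum at $\zeta$. Hence
$$s\triangleq(-v_x,v_y)\in\partial\Psi(\zeta).$$
In particular, $z^*$ minimizes $\Psi$.

Twice the subproblem in Algorithm 2 is $(2\kappa_x+2,\,2\kappa_{xy}/r)$-balanced, so Lemma 3.5 supplies the required $e$. The vector $v$ formed there is a residual of $f$. Its definition gives
$$s+\zeta_k-c=(-2e_x,e_y),\qquad x-c_x=2\big((\zeta_k)_x-c_x\big)+2e_x.$$
The subproblem's operator is $\frac12$-strongly monotone, so
$$8\|e\|\le\|c-z_c^*\|\le\|c-(x,y)\|+2\|e\|\le2\|\zeta_k-c\|+4\|e\|.$$
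Thus $\|s+\zeta_k-c\|\le2\|e\|\le\|\zeta_k-c\|$. Equivalently, $\langle s,\zeta_k-c\rangle\le-\|s\|^2/2$.

Let $E_k=A_k(\Psi(\zeta_k)-\Psi(z^*))$, with $E_0=0$. The subgradient inequality and $A_k=a_k^2$ give
$$E_k-E_{k-1}\le A_k\langle s,\zeta_k-c\rangle+a_k\langle s,\nu_{k-1}-z^*\rangle\le\tfrac12\|\nu_{k-1}-z^*\|^2-\tfrac12\|\nu_k-z^*\|^2.$$
Since $A_n\ge n^2/4\ge4r^2$, strong convexity yields
$$\|\zeta_n-z^*\|_\mu^2\le\frac{\|z_0-z^*\|^2}{A_n}\le\frac14\|z_0-z^*\|_\mu^2.$$
The final projection does not increase this distance.

The number of averages is $O(r(\sqrt{\kappa_x}+\kappa_{xy}/r))=O(Q)$. The number of computation rounds is $O(Q+r\sqrt{\kappa_x\kappa_{xy}/r})=O(K)$. ∎

## G The Proof of Theorem 3.2

For a center $c$, the functions $f_i+\mu_x\|x-c\|^2$ satisfy the SC assumptions, with $\kappa_x$ replaced by $3\kappa_x$. Let $z(c)=(x(c),y(c))$ be the saddle point of this problem, and let
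$$\hat P(c)=\min_x\{P(x)+\mu_x\|x-c\|^2\}.$$
Optimality and strong monotonicity give
$$\nabla P(x(c))=2\mu_x(c-x(c)),\qquad\|z(c)-z(c')\|_\mu\le2\sqrt{\mu_x}\|c-c'\|.$$

**Initialization.** We have $\mu_x\|x_0-x(x_0)\|^2\le\Delta$. By Proposition 2.1,
$$\|z_0-z(x_0)\|_\mu\le(1+\kappa_{xy})\sqrt\Delta+\sqrt{\mu_y}R.$$
Run $O(\log(Q+\mu_yR^2/\Delta))$ calls of DAWN with center $x_0$, and replace $y_0$ by the $y$-part of the output. Afterwards $\|z_0-z(x_0)\|_\mu^2\le2\Delta$.

**Main loop.** Obtain $z_{k+1}$ from $z_k$ by four calls of DAWN with center $x_k$. Put $d_k=\|z_k-z(x_k)\|_\mu$ and $g_k=\sqrt{\mu_x}\|x_k-x(x_k)\|\le d_k$. Then $\|z_{k+1}-z(x_k)\|_\mu\le d_k/16$. Consequently,
$$d_{k+1}\le\tfrac3{16}d_k+2g_k,\qquad\hat P(x_{k+1})\le\hat P(x_k)-g_k^2+\tfrac1{256}d_k^2.$$
The second bound uses $x(x_k)$ as a candidate in the minimum defining $\hat P(x_{k+1})$. The first gives $d_{k+1}^2\le d_k^2/8+8g_k^2$.

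It follows that $\hat P(x_k)-\inf P+d_k^2/16$ decreases by at least $d_k^2/32$ in each iteration. This quantity is nonnegative and starts below $9\Delta/8$, so $\sum_kd_k^2\le36\Delta$.

**Output.** Run $n=\lceil1024\mu_x\Delta/\epsilon^2\rceil$ iterations, and choose the index $k$ that minimizes $\|z_{k+1}-z_k\|_\mu$. This computable quantity lies between $15d_k/16$ and $17d_k/16$. Hence $d_k\le8\sqrt{\Delta/n}\le\epsilon/(4\sqrt{\mu_x})$, and $\|\nabla P(x(x_k))\|\le\epsilon/2$.

Finally, $O(\log Q)$ further calls with center $x_k$ give $\hat x$ with
$$\sqrt{\mu_x}\|\hat x-x(x_k)\|\le\frac{d_k}{\kappa_x+\kappa_{xy}^2}.$$
Proposition 2.1 gives $\|\nabla P(\hat x)\|\le3\epsilon/4$. The total number of calls is $O(\Gamma)$. ∎

## H The Proof of Lemma 4.1

Homogeneity and smoothness are immediate from the formula.

For fixed $(t,t')$, the term $st'-s't$ is linear and $(w-s')_+^2$ is convex. The remaining terms depend only on $p$, with second derivative at least $-2-3-1=-6$ almost everywhere. For fixed $(s,s')$, the term $-(-w-t')_+^2$ is concave. The other nonlinear terms depend only on $q$, with second derivative at most $6$. This proves (i).

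Let $A=(w-s')_+$, $B=(-w-t')_+$ and $R=2A+2B-3|w|$. Then
$$\partial_{s'}h=-t-R+p-2A,\qquad\partial_{t'}h=s+R-q+2B.$$
At $s'=t'=0$ we have $p=s$, $q=t$ and $R=-|w|$. The two derivatives become $w+|w|-2w_+=0$ and $w-|w|+2(-w)_+=0$. ∎

## I The Proof of Lemma 4.2

A single $x$-coordinate with $g=0$ and $\varphi=\omega=1$ is a local core of depth one. It covers every case in which the desired depth is bounded by a constant.

**Four constructions.** Let $N$ be a large even integer, and place variables at the integer positions $|i|\le N^2$. The first three functions are
$$g_1=\frac{N^2}2\sum_i(x_i-x_{i+1})^2,\qquad g_2=-\frac{N^2}2\sum_i(y_i-y_{i+1})^2,$$
$$g_3=\frac N2\sum_i(x_iy_{i+1}-x_{i+1}y_i).$$
Their only nonzero smoothness constants are $L_x\le4N^2$, $L_y\le4N^2$ and $L_{xy}\le N$, respectively. The function $g_1$ uses no $y$-coordinates, and $g_2$ uses no $x$-coordinates.

For the fourth function, take $a\ge b\ge1$ with $\sqrt{ab}=N/2$, an integer $B\ge1$, and $\eta\in(0,1]$. Add variables at the positions $i+k/B$ for $0<k<B$. Put
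$$(s_j,t_j)=\begin{cases}(\sqrt a\,x_j,\ \sqrt b\,y_j)&\text{at integer positions }j,\\ \sqrt{B/\eta}\,(\sqrt a\,x_j,\ \sqrt b\,y_j)&\text{at the other positions.}\end{cases}$$
Define
$$g_4=\sum_ih(s_i,s_{i+1},t_i,t_{i+1})+3B\sum_j\left[(s_j-s_{j+1/B})^2-(t_j-t_{j+1/B})^2\right],$$
where $j$ runs over all consecutive pairs of positions.

The quadratic form $B\sum_{i\le j<i+1}(s_j-s_{j+1/B})^2-(s_i-s_{i+1})^2$ is positive semidefinite, by the Cauchy–Schwarz inequality. Lemma 4.1(i) therefore shows that $g_4$ is convex-concave. Each variable occurs in boundedly many terms. Thus $g_4$, and any sum of a subset of its terms, has
$$L_x=O(aB^2/\eta),\qquad L_y=O(bB^2/\eta),\qquad L_{xy}=O(N).\tag{2}$$

**Levels.** Set $B=1$ for the first three functions. Level $1$ consists of all positions at most $N$. The last level consists of all positions at least $2N$. Each position in between forms its own level. The depth $T=NB+1$ is odd.

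Assign each quadratic or bilinear link between levels $k$ and $k+1$ to $g^{k\bmod2}$. Assign the links within a level, and all copies of $h$, to $g^0$. By Lemma 4.1(ii) and homogeneity, a copy of $h$ never creates a new level. Property 2 of Definition 4.1 follows. For $g_1,g_2,g_3$, both parts are convex-concave.

**Response.** Fix a positive $C^3$ function $\pi$ with $\pi(r)=e^{-|r|}$ for $|r|\ge1$. Its first three derivatives are $O(\pi)$, and $\pi(r')=O(\pi(r))$ for $|r-r'|\le1$. Write $\pi_i=\pi(i/N)$.

Define a test point $z^\circ$ by giving every variable at an integer position $i$ the value $\pi_i$. For $g_4$, interpolate $s$ and $t$ linearly at the other positions. We estimate $\varrho=(I+F_g)z^\circ$.

At an interior integer position, Taylor's theorem shows that the entries of $\varrho$ are
$$(\pi-\pi'')(i/N)+O(\pi_i/N)\ \text{ for }g_1,g_2,\qquad(\pi+\pi')(i/N)+O(\pi_i/N)\ \text{ for }g_3.$$

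For $g_4$, the variable $w$ of the $i$-th copy of $h$ equals $(\sqrt a-\sqrt b)(\pi_i-\pi_{i+1})$. Its magnitude is $O(\pi_{i+1}/\sqrt b)$. If $b$ exceeds a universal constant, then $|w|\le t_{i+1}\le s_{i+1}$. Both squared positive parts in $h$ then have zero gradient.

The bilinear part of $g_4$ is exactly $g_3$. The derivative of the remaining terms with respect to $s_i$ or $t_i$ is the difference of a fixed Lipschitz function of $(p,q)$ between the $i$-th and $(i-1)$-th copies. That difference is $O(\sqrt a\,\pi_i/N^2)$. After the chain rule, its contribution is $O(a\pi_i/N^2)=O(\pi_i/b)$. The integer entries of $\varrho$ are therefore
$$(\pi+\pi')(i/N)+O\big((1/N+1/b)\pi_i\big).$$

At a noninteger position, the gradient of $g_4$ vanishes by linear interpolation, so $\varrho$ equals $z^\circ$ there. These entries have total squared norm $O(\eta N)$. In all four constructions, the entries at the two end positions are $O(N^2e^{-N})$.

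Let $\varphi'$ be the level-$1$ part of $\varrho$. Since $\pi+\pi'=\pi-\pi''=0$ on $(1,\infty)$, we obtain
$$\|\varphi'\|=O(\sqrt N),\qquad\|\varrho-\varphi'\|=O\big((1/N+1/b+\sqrt\eta)\sqrt N\big).$$
The terms with $b$ and $\eta$ occur only for $g_4$.

The last-level part of $z^\circ$ has norm $\Omega(\sqrt N)$. The resolvent $\mathcal J$ is nonexpansive and $\mathcal J\varrho=z^\circ$. Fix $\eta$ to be a small universal constant, and require $N$ and $b$ to exceed large universal constants. Then the last-level part of $\mathcal J\varphi'$ has norm $\Omega(\sqrt N)$.

Because $\mathcal J$ is positively homogeneous, we may take $\varphi=\varphi'/\|\varphi'\|$. Let $\omega$ be the normalized last-level part of $\mathcal J\varphi$, with the sign of its $y$-part reversed. This proves property 3.

**Parameters.** For $g_1,g_2,g_3$, take $N$ to be a small constant multiple of $\sqrt{\kappa_x}$, $\sqrt{\kappa_y}$ and $\kappa_{xy}$, respectively. Property 1 holds, and the deepest of these local cores has depth $\Omega(Q)$.

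Let $H=K-Q$. If $H=O(Q)$, the second claim follows as well. Otherwise assume $H\ge C_1Q$ for a large constant $C_1$. Exchanging the players if necessary, assume also $\kappa_x\ge\kappa_y$. Let $N$ be the largest even integer at most $c\kappa_{xy}$, and set
$$a=\frac N2\sqrt{\kappa_x/\kappa_y},\qquad b=\frac N2\sqrt{\kappa_y/\kappa_x},\qquad B=\lfloor H/\kappa_{xy}\rfloor\ge1.$$
Then $aB^2\le c\kappa_x$ and $bB^2\le c\kappa_y$. By (2), property 1 holds for a small universal $c$. Moreover,
$$\kappa_{xy}\ge\kappa_{xy}\sqrt{\kappa_y/\kappa_x}=H^2/\kappa_x\ge C_1^2.$$
So $N$ and $b$ are as large as required once $C_1$ is large. The depth is $NB+1=\Omega(H)=\Omega(K)$. ∎

## J The Proof of Theorem 4.1

Take a core of depth $T$, and fix $\tau=\min\{1/100,\sqrt{c_0}/10\}$. Use $n$ copies $z_j=(x_j,y_j)$ of its variables, and add minimization variables $\xi_1,\dots,\xi_n$. With the constant $\xi_0=2$, define
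$$f=\sum_{j=1}^n\left[g(z_j)+\tfrac12\|x_j\|^2-\tfrac12\|y_j\|^2+V(\xi_j)-\tau\langle\xi_{j-1}\varphi+\xi_j\omega,\,z_j\rangle_\pm\right].$$
In the SC case, let $V(\xi)=\xi^2/2$. In the NC case, let $V(0)=0$ and
$$V'(\xi)=\begin{cases}-|\xi|,&\xi\le1,\\ \xi-2,&\xi\ge1.\end{cases}$$
We use the conventions $z_{n+1}=0$ and $\xi_{n+1}=0$.

**Local functions.** Order the levels as those of $z_1$, then $\xi_1$, then those of $z_2$, and so on. There are $n(T+1)$ levels, and the last is $\xi_n$.

For part (a), give every agent the function $f$. For parts (b) and (c), give every agent the squared norms and the terms $V$. In addition:

- the first third of the path receives three times the terms $g^0(z_j)$ and the terms containing $\varphi$;
- the last third receives three times the terms $g^1(z_j)$ and the terms containing $\omega$.

The average is $f$. Use a local core of depth $\Omega(Q)$ for (b), and a core of depth $\Omega(K)$ for (a) and (c).

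In $f$ and in each local function, the terms containing $\varphi$ or $\omega$ have Hessian norm at most $3\tau$, and they are linear in the maximization variables. The smoothness constants are therefore at most
$$1.03+\kappa_x/4,\qquad0.03+\kappa_{xy}/4,\qquad1+\kappa_y/4.$$
The function $f$ is $1$-strongly concave. It is $0.97$-strongly convex in the SC case and $2$-weakly convex in the NC case. The local functions in (a) and (b) have the same properties. Rescale the variables so that these moduli become $\mu_y$ and $\mu_x$. The stated bounds on $\kappa_x,\kappa_y,\kappa_{xy}$ then imply Assumption 2.1.

**Cost of reaching $\xi_n$.** A computation round raises the highest known level by at most one. Reaching $\xi_n$ thus takes at least $n(T+1)$ computation rounds.

Now consider the split instance. Since $T+1$ is even, only the first third of the path can advance from an even level, and only the last third can advance from an odd level. After level $k$ first appears, a coordinate of that level must therefore travel to the opposite third before level $k+1$ can appear. This takes at least $m/3$ communication rounds. Reaching $\xi_n$ thus takes $\Omega(DnT)$ communication rounds.

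It remains to show that, for some $n=\Omega(\Lambda)$, no $\epsilon$-solution has $\xi_n=0$. We work in the unscaled variables.

**The SC case.** At the saddle point,
$$z_j=\mathcal J\big(\tau(\xi_{j-1}\varphi+\xi_j\omega)\big),\qquad\xi_j=\tau\langle\omega,z_j\rangle_\pm+\tau\langle\varphi,z_{j+1}\rangle_\pm .$$
Since $\mathcal J$ is nonexpansive and $\mathcal J0=0$,
$$|\xi_j|\le\tau^2\big(|\xi_{j-1}|+2|\xi_j|+|\xi_{j+1}|\big).$$
Backward induction gives $|\xi_j|\le2\tau^2|\xi_{j-1}|$. If $\xi_{j-1}>0$, homogeneity of $\mathcal J$ and property 3 give
$$\xi_j\ge\tau^2c_0\xi_{j-1}-3\tau^2|\xi_j|\ge\tau^2(c_0-6\tau^2)\xi_{j-1}\ge\tfrac12c_0\tau^2\xi_{j-1}.$$
Thus $\xi_n\ge2(c_0\tau^2/2)^n$.

The saddle point has norm at most $2\tau/0.97<1$, by strong monotonicity. Any point with $\xi_n=0$ therefore has relative error at least $(c_0\tau^2/2)^n$. This exceeds $\epsilon$ for some $n=\Omega(\log(1/\epsilon))$.

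**The NC case.** Suppose $\xi_n=0$ and $\|\nabla P\|\le\tau^4$. Evaluate $f$ at the maximizing $y$. By Proposition 2.1,
$$z_j=\mathcal J\big(\tau(\xi_{j-1}\varphi+\xi_j\omega)+r_j\big),\qquad V'(\xi_j)=\tau\langle\omega,z_j\rangle_\pm+\tau\langle\varphi,z_{j+1}\rangle_\pm+r_j',$$
where $\|r_j\|,|r_j'|\le\tau^4$.

Let $\Xi=\max_{0\le j\le n}|\xi_j|$. Then $|V'(\xi_j)|\le4\tau^2\Xi+2\tau^4$ for $1\le j\le n$. Since $|V'(\xi)|=\operatorname{dist}(\xi,\{0,2\})$, we get $\Xi\le3$. Every $\xi_j$ is therefore within $13\tau^2$ of $0$ or of $2$.

Let $j-1$ be the last index for which $\xi_{j-1}$ is near $2$. It exists because $\xi_0=2$, and $j\le n$ because $\xi_n=0$. Then $|\xi_j|,|\xi_{j+1}|\le13\tau^2$, so
$$\|z_j-\tau\xi_{j-1}\mathcal J\varphi\|\le14\tau^3,\qquad\|z_{j+1}\|\le27\tau^3.$$
It follows that $V'(\xi_j)\ge\tau^2(c_0-42\tau^2)>0$. But $V'\le0$ near zero, which is a contradiction. Hence $\xi_n=0$ implies $\|\nabla P\|>\tau^4$.

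We next bound the initial gap. The origin is a saddle point of $g$, so $g(x,0)\ge0\ge g(0,y)$. This gives $P(0)\le2\tau^2$ and $\|y^*(0)\|\le2\tau$. Setting the maximization variables to zero and minimizing over each $x_j$ gives
$$P\ge\sum_{j=1}^n\big(V(\xi_j)-2\tau^2\xi_j^2\big)-4\tau^2\ge-2n-4\tau^2.$$
Thus $P(0)-\inf P\le3n$.

Finally, let $x$ collect all minimization variables, and replace each $f_i(x,y)$ by
$$A\,f_i\Big(x\sqrt{\mu_x/(2A)},\ y\sqrt{\mu_y/A}\Big),\qquad A=\frac{2\epsilon^2}{\mu_x\tau^8},\qquad n=\left\lfloor\frac\Delta{3A}\right\rfloor.$$
This is the rescaling of the moduli described above. It turns the gradient threshold $\tau^4$ into $\epsilon$. The initial gap is at most $\Delta$, and $\mu_y\|y^*(0)\|^2\le A\le\Delta$. Since $n=\Omega(\mu_x\Delta\epsilon^{-2})$, all three bounds follow. ∎
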